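\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\e}{\epsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{An Asymptotically Tight Lower Bound on the Cost of Age of Information for Many Users with Equally Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the cost of age of information (AoI) can be reduced when a base station serves $N$ users over one channel, with independent Bernoulli arrivals, one-packet buffers, and a common error probability $\e\in(0,1)$. We first give a lower bound for all scheduling policies. For fixed $\e$ and arrival probabilities bounded away from zero, a single index policy is within a factor $1+O(\ln^4N/\sqrt N)$ of this bound for all non-negative non-decreasing costs simultaneously. For a common arrival probability $\lbd\in(0,1)$, we then show that the worst-case ratio of the age greedy policy to the optimum converges, as $N\to\infty$, to an explicit infinite product $R$. In the same setting, the closed-form Whittle index policy of Tang, Sun, Yang, and Zhou is not asymptotically optimal for AoI violation costs with suitable deadlines proportional to $N$. When $N\to\infty$ and then $\e\to0$, it can lose a factor of at least $R^{1-o(1)}$, which exceeds every power of $1/\e$.
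\end{abstract}

\section{Introduction}

Ultra-reliable monitoring and control require that a receiver almost never act on outdated data. The age of information (AoI) measures how old the receiver's newest data is \cite{Kaul}. In such applications the tail of the AoI can matter more than its mean. This leads to minimizing a non-decreasing cost of AoI, such as the indicator that a deadline is violated.

Many schedulers for this purpose use the Whittle index \cite{Whittle}. For the average AoI, the index was derived in \cite{Kadota} for periodic arrivals and in \cite{JSun} for buffered random arrivals. General costs were treated in \cite{Tripathi} for deterministic packet generation and in \cite{Nino} for random arrivals without buffers. Tang, Sun, Yang, and Zhou \cite{Tang} combined general costs, buffered random arrivals, and transmission errors. They gave a closed-form index, which in their experiments with violation costs was nearly optimal for two users and better than the age greedy policy for six. They did not bound the improvement that remains possible.

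The closest optimality results restrict either the arrivals or the cost. If all users receive packets at the same instants, serving the largest AoI first is optimal for every symmetric non-decreasing cost \cite{SUK}, also under i.i.d.\ errors \cite{SK}. Unsynchronized arrivals were left for future work in \cite{SUK}. For independent Bernoulli arrivals and a reliable channel, round robin is asymptotically optimal for the average AoI \cite{Jiang}. The asymptotic optimality results for the Whittle index in \cite{Maatouk,Kriouile} also concern the average AoI, with a number of channels proportional to the number of users. For tail probabilities, \cite{Srivastava} found the optimal decay exponent when fresh packets are always available, and \cite{Lin} bounded decay exponents for many periodically sampled sources. An exponent leaves a multiplicative factor undetermined, and we show that this factor can be very large.

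In this paper, we consider the model of \cite{Tang} with a common error probability $\e\in(0,1)$ and arrival probabilities bounded away from zero. We give a lower bound on the cost and show that one simple policy attains it up to a factor $1+o(1)$ as the number of users grows, \textit{uniformly over all non-negative non-decreasing costs}. For costs that are summed over users, this is a many-user counterpart of \cite{SUK,SK} with independent arrivals. We then apply the bound to identical users. We find the exact limit of the largest gain that any policy can have over the age greedy policy. We also construct violation costs on which the policy of \cite{Tang} stays bounded away from the optimum, by a factor that grows faster than any power of $1/\e$.

\section{System Model and Problem Formulation}

A base station (BS) serves $N$ user equipments (UEs) $U_1,\dots,U_N$ in slots $t=1,2,\dots$. At the start of each slot, a packet for $U_n$ arrives with probability $\lbd_n$, independently over slots and UEs, and replaces the content of the buffer of $U_n$. The \textit{stamp} of a packet is its arrival slot, which is the first slot in which it can be sent. The BS then sends at most one packet. The transmission fails with probability $\e\in(0,1)$. The BS learns the outcome at the end of the slot, and a delivered packet leaves its buffer.

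We assume that $\lbd_n\ge\lbd$ for some $\lbd\in(0,1)$, and write
\[
p=1-\e,\qquad q=1-\lbd.
\]
Since all links have the same error probability, we represent the channel by one i.i.d.\ Bernoulli$(p)$ sequence $\delta_t$, independent of the arrivals. A transmission in slot $t$ succeeds if $\delta_t=1$.

Let $W_n(t)$ be the stamp of the newest packet of $U_n$ in slot $t$. Let $V_n(t)$ be the stamp of the last packet delivered to $U_n$ before slot $t$. The queuing delay and the AoI are
\[
a_n(t)=t+1-W_n(t),\qquad h_n(t)=t+1-V_n(t).
\]
The buffer is non-empty exactly when $d_n(t)=h_n(t)-a_n(t)$ is positive. As in \cite{Tang}, $h_n(t+1)$ equals $a_n(t)+1$ after a delivery to $U_n$ and $h_n(t)+1$ otherwise. Initially all stamps are zero and all buffers are empty.

A \textit{cost} is a non-negative non-decreasing function $v$ on the positive integers. Following the Bellman equation in \cite{Tang}, we charge it on the AoI just after the transmission, $\hat h_n(t)=h_n(t+1)-1$. Charging it on $h_n(t)$ only shifts $v$ by one. The average cost of a causal policy $\pi$ and the optimal cost are
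\begin{equation}
\Xi_\pi(v)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E\, v(\hat h_n(t)),
\qquad \Xi^*(v)=\inf_\pi\Xi_\pi(v).
\end{equation}
The \textit{violation cost} with deadline $H$ is $v_H(h)=\one\{h\ge H\}$. Every cost can be written as
\begin{equation}\label{eq:layer}
v(h)=v(1)+\sum_{K\ge1}\big(v(K+1)-v(K)\big)\one\{h>K\}.
\end{equation}

To study one term of \eqref{eq:layer}, we take a \textit{window} of $K$ consecutive slots and shift time so that they are numbered $1,\dots,K$. We denote the history before the window by $\F_0$. A UE is \textit{old} until it receives a packet with a positive stamp. Old UEs have larger AoI than all other UEs. A packet is \textit{stale} if its stamp is at most zero, so only old UEs can have stale packets in their buffers. We use the following notation:
\begin{itemize}
\item $X_t$ is the number of old UEs after slot $t$, with $X_0=N$;
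\item $M_t$ is the number of UEs with no arrival in slots $1,\dots,t$, with $M_0=N$;
\item $S_t=\delta_1+\dots+\delta_t$, and $b_K=\E(N-S_K)^+$.
\end{itemize}
Then $X_K$ is the number of UEs with $\hat h_n(K)>K$.

\section{Lower Bound and Index Policies}

In this section, we derive the lower bound and a policy that asymptotically attains it. We then compare the age greedy policy and the policy of \cite{Tang} with the optimum. All three policies break ties in favor of the smallest UE number.

The bound comes from a queue that receives only the first packet of each UE in the window and serves one packet per successful slot. By the standard single-server formula, the number of UEs that this queue has not served by slot $K$ is
\begin{equation}
Q_K=\max_{0\le s\le K}\big\{M_s-(S_K-S_s)\big\}.
\end{equation}

\begin{Theorem}\label{thm:lower}
For every $N$ and every cost $v$,
\begin{equation}
\Xi^*(v)\ge\underline\Xi(v)\triangleq v(1)+\frac1N\sum_{K\ge1}\big(v(K+1)-v(K)\big)\E Q_K.
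\end{equation}
\end{Theorem}
\begin{IEEEproof}
Under any policy, $X_s\ge M_s$ and $X_t\ge X_{t-1}-\delta_t$. Hence $X_K\ge Q_K$ in every window. The claim follows from \eqref{eq:layer} and Fatou's lemma.
\end{IEEEproof}

The terms $s=0$ and $s=K$ express the limits set by the channel and by the arrivals. They are analogues of the two bounds on the average AoI in \cite{Jiang}. In particular, $Q_K\ge(N-S_K)^+$ and $Q_K\ge M_K$.

The difficulty is to approach $\E Q_K$ in all windows at once. Delivering a packet that has waited wastes a slot in the windows that began after its arrival. Passing over that packet can instead waste a slot in windows that began much earlier. We balance these two losses with the index
\begin{equation}\label{eq:FO}
I_{\rm FO}(a,d)=\begin{cases}a+d,&\text{if } d>0 \text{ and } (a=1 \text{ or } a+d>\Gamma),\\ 0,&\text{otherwise,}\end{cases}
\qquad \Gamma=\Big\lceil \frac Np+\sqrt N\,\lceil\ln N\rceil\Big\rceil .
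\end{equation}
The \textit{fresh-or-overdue} (FO) policy schedules the UE with the largest positive index, and idles if there is none. While no AoI exceeds $\Gamma$, it serves the largest AoI among the new arrivals, a rule known from networks without buffers \cite{Hsu}. The policy depends neither on $v$ nor on the arrival probabilities.

\begin{Theorem}\label{thm:FO}
There are constants $c$ and $N_0$, depending only on $\lbd$ and $\e$, such that for all $N\ge N_0$, all $\lbd_1,\dots,\lbd_N\in[\lbd,1]$, and every cost $v$,
\begin{equation}
\underline\Xi(v)\le\Xi^*(v)\le\Xi_{\rm FO}(v)\le\Big(1+\frac{c\ln^4N}{\sqrt N}\Big)\underline\Xi(v).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

We remark that $v$ may depend on $N$ and need not satisfy any growth condition. Thus Theorem~\ref{thm:FO} determines every optimal violation probability, however small, up to a vanishing relative error.

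From now on, all UEs have $\lbd_n=\lbd$. The \textit{age greedy} (AG) policy schedules the UE with the largest AoI among those with non-empty buffers. For $0\le x\le p$, we define
\begin{equation}\label{eq:Pi}
\KL(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{\e},\qquad
\Pi(x)=\prod_{t\ge1}\Big(1+\frac{p-x}{\e}\,q^t\Big).
\end{equation}
Both functions are continuous and strictly decreasing. Let $x^*\in[0,p)$ be the smallest $x$ with $\KL(x)\le\ln(1/q)$, and let
\[
R(\lbd,\e)=\Pi(x^*).
\]

\begin{Theorem}\label{thm:AG}
Let $\lbd_n=\lbd$ for all $n$, with $\lbd,\e\in(0,1)$ fixed. Then $\Xi_{\rm AG}(v)\le\Pi(0)\,\Xi^*(v)$ for every $N$ and every cost $v$, and
\begin{equation}\label{eq:R}
\lim_{N\to\infty}\ \sup_{v:\,0<\Xi^*(v)<\infty}\frac{\Xi_{\rm AG}(v)}{\Xi^*(v)}=R(\lbd,\e).
\end{equation}
Moreover, if $N\to\infty$ and $N/H\to x\in(x^*,p)$, then with $\rho=\frac{p(1-x)}{\e x}>1$,
\begin{equation}\label{eq:viol}
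\Xi^*(v_H)\sim\frac{\rho}{N(\rho-1)^2}\binom{H-1}{N}p^N\e^{H-1-N},\qquad
\frac{\Xi_{\rm AG}(v_H)}{\Xi^*(v_H)}\to\Pi(x).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

When $\lbd\ge1-\e$, we have $x^*=0$. The bound $\Pi(0)$ is then the best one that holds for all $N$, and $\Pi(0)\le\exp(pq/(\e\lbd))\le e$.

We next recall the index in Theorem 3 of \cite{Tang}. Let
\begin{gather*}
\theta(h)=\sum_{j\ge0}\e^jv(h+j),\qquad \psi(h)=\sum_{i\ge0}q^iv(h+i),\qquad
\omega(h)=\sum_{i,j\ge0}q^i\e^jv(h+1+i+j),\\
\varphi(h)=\psi(h)+\lbd\e\,\omega(h),\qquad I_1(D)=p\Big(\lbd pD\,\omega(D)-\sum_{j=1}^Dv(j)\Big).
\end{gather*}
With $h=a+d$, the index is
\begin{equation}\label{eq:WI}
I_{\rm W}(a,d)=\begin{cases}I_1(d),&a=1,\\ I_1(D_1),&2\le a\le D_1,\\ p\big(\varphi(h)-\varphi(a)\big),&\text{otherwise,}\end{cases}
\end{equation}
where $D_1$ is the smallest positive solution $D$ of
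\begin{equation}\label{eq:D1}
\e\,\theta(D+1)+p\big(1+\lbd(a-1)\big)\omega(D)=\varphi(h)+\sum_{j=1}^{a-1}v(j).
\end{equation}
This equation need not have an integer solution. Let $\bar D$ be the least positive integer at which its left side is at least its right side. We allow any choice $D_1\in[\bar D-1,\bar D]$, with $I_1$ interpolated monotonically between integers. The policy W schedules the UE with the largest index $I_{\rm W}$.

\begin{Theorem}\label{thm:W}
Let $\lbd_n=\lbd$ for all $n$, with $\lbd,\e\in(0,1)$. For every $x\in(x^*,p)$ and $H=\lceil N/x\rceil$,
\begin{equation}
r_{\rm W}(x)\triangleq\liminf_{N\to\infty}\frac{\Xi_{\rm W}(v_H)}{\Xi^*(v_H)}>1.
\end{equation}
Now fix $\lbd$ and let $\e\to0$. Then $x_\e=1-1/\ln^2(1/\e)$ eventually lies in $(x^*,p)$, and
\begin{equation}\label{eq:super}
r_{\rm W}(x_\e)\ge R(\lbd,\e)^{1-o(1)},\qquad
\ln R(\lbd,\e)\sim\frac{\ln^2(1/\e)}{2\ln(1/q)}.
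\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

The cause is that, for a violation cost, \eqref{eq:WI} treats a queuing delay $a$ like a reduction of only $O(\ln a)$ in the AoI. A group of $k$ UEs that miss about $k^2/2$ arrivals in total therefore receives $k$ stale packets. Each stale packet does as much harm as a transmission error, which is much rarer than a missed arrival when $\e$ is small.

\section{Numerical Result and Discussion}

Table~\ref{tab} evaluates $R(\lbd,\e)$ from \eqref{eq:Pi}. By Theorems~\ref{thm:FO} and~\ref{thm:AG}, it is the limit of the largest possible gain over the age greedy policy, and the FO policy achieves this limit. The gain is modest when packets arrive at least as often as transmissions succeed. It is much larger when the channel is far more reliable than the packet supply.

\begin{table}[!ht]
\centering
\caption{Limiting worst-case ratio of the age greedy policy (rounded values).}\label{tab}
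\begin{tabular}{c|ccccc}
\hline
$(\lbd,\e)$ & $(0.9,0.1)$ & $(0.5,0.5)$ & $(0.9,0.01)$ & $(0.5,0.1)$ & $(0.5,0.01)$\\
\hline
$x^*$ & $0$ & $0$ & $0.36$ & $0.42$ & $0.72$\\
$R(\lbd,\e)$ & $2.09$ & $2.38$ & $12.8$ & $20.5$ & $4.9\times10^3$\\
\hline
\end{tabular}
\end{table}

These values are limits in $N$, so they do not conflict with the experiments for two and six UEs in \cite{Tang}. The optimal violation probabilities in \eqref{eq:viol} are exponentially small in $N$, and the losses we identify are multiplicative factors on them. Theorem~\ref{thm:W} concerns the published formula \eqref{eq:WI}, and it bounds the loss of that policy only from below. Our results do not cover unequal error probabilities, UE-dependent costs, or the case $\e=0$.

\section{Conclusion}

For a common positive error probability and arrival probabilities bounded away from zero, we determined the optimal cost of AoI up to a factor $1+o(1)$ as the number of UEs grows. One index policy attains this value for all non-negative non-decreasing costs at once. For identical UEs, this gave the exact limiting worst-case ratio of the age greedy policy. It also showed that, for many UEs and suitable deadlines, the policy of \cite{Tang} can be improved by a factor superpolynomial in $1/\e$.

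\appendices

\section{Proof for Theorem \ref{thm:FO}}\label{app:A}

We begin with two observations that are also used in Appendix~\ref{app:B}. First, in the original time $\hat h_n(t)\le t+1$, so $\hat h_n(t)>K$ is possible only if a full window of length $K$ ends at $t$. By \eqref{eq:layer}, for any $C\ge1$,
\begin{equation}\label{eq:reduce}
\E X_K\le C\,\E Q_K\ \text{in every window}\quad\Longrightarrow\quad \Xi_\pi(v)\le C\,\underline\Xi(v)\ \text{for every cost } v.
\end{equation}
Second, suppose that $X_K\le\max\{Q_K,Y\}$ for some $Y\ge N-S_K$. Both $Q_K$ and $Y^+$ are at least $(N-S_K)^+$, so
\begin{equation}\label{eq:max}
\E X_K\le\E Q_K+\E Y^+-b_K.
\end{equation}

The next lemma accounts for wasted slots by treating them as channel errors.

\begin{Lemma}\label{lem:erase}
Let $\delta=(\delta_1,\dots,\delta_K)$, and let $\W$ be a random subset of $\{t:\delta_t=1\}$. Suppose that $\Pr(\W=A\mid\delta)\le\prod_{t\in A}\beta_t$ for every set $A$. Let $\tilde\delta=\delta-\one_{\W}$. Then, for every function $f\ge0$,
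\[
\E f(\tilde\delta)\le\Lambda\,\E f(\delta),\qquad \Lambda=\prod_{t=1}^K\Big(1+\frac p\e\beta_t\Big).
\]
\end{Lemma}
\begin{IEEEproof}
Fix a binary sequence $\sigma$. Summing over the subsets $A$ of its zeros gives
\[
\Pr(\tilde\delta=\sigma)\le\sum_A\Pr(\delta=\sigma+\one_A)\prod_{t\in A}\beta_t
=\Pr(\delta=\sigma)\sum_A\prod_{t\in A}\frac{p\beta_t}{\e}\le\Lambda\Pr(\delta=\sigma).
\]
Multiplying by $f(\sigma)$ and summing proves the claim.
\end{IEEEproof}

We now fix a window under the FO policy. Throughout, $N$ is large and implied constants depend only on $\lbd$ and $\e$. We set
\[
\ell=\lceil\ln N\rceil,\qquad J=\ell^2,\qquad \Delta=\ell^3,\qquad \tau=\min\{K,\Gamma\}.
\]

\textit{Step 1: Wasted slots.} We distinguish three types of slots with $\delta_t=1$:
\begin{enumerate}
\item a stale packet is delivered;
\item $t\le\tau$, no stale packet is delivered, and $X_t=X_{t-1}>J$;
\item $t\le\tau$, no stale packet is delivered, and $1\le X_t=X_{t-1}\le J$.
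\end{enumerate}
If an old UE has an arrival in slot $t$, then FO schedules an old UE. Hence no old UE has an arrival in a slot of type 2 or 3.

Let $\W$ be the set of slots of types 1 and 2, and let $Z$ be the number of slots of type 3. Let $\tilde S_t$ be the partial sums of $\tilde\delta=\delta-\one_\W$, and put $Y=N-\tilde S_K+Z$. We claim that
\begin{equation}\label{eq:path}
X_K\le\max\{Q_K,Y\},\qquad\text{and}\qquad X_K\le Y^+\ \text{ if } K\le\Gamma.
\end{equation}
We may assume $X_K>0$. Call a slot \textit{empty} if all old UEs have empty buffers when the BS decides. After an empty slot $s$, we have $X_s=M_s$ and no stale packet remains. In a slot $t>\Gamma$, every old UE has AoI above $\Gamma$, so an old UE is scheduled unless the slot is empty.

If $(\Gamma,K]$ contains an empty slot, let $s$ be the last one. Every later success decreases $X_t$, so $X_K=M_s-(S_K-S_s)\le Q_K$. Otherwise every success in the window either decreases $X_t$ or is of one of the three types, so $X_K=Y$. This proves \eqref{eq:path}.

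Just before the first slot $t$ of type 3, we have $N-\tilde S_{t-1}=X_{t-1}\le J$. Also, $N-\tilde S_\tau+Z\le X_\tau$ always holds. Therefore
\begin{equation}\label{eq:Zpos}
Z>0\quad\Longrightarrow\quad N-\tilde S_\tau\le J\ \text{ and }\ Y\le J-(\tilde S_K-\tilde S_\tau).
\end{equation}

\textit{Step 2: Probabilities of wasted slots.} We condition on $\F_0$ and $\delta$, which does not change the law of the arrivals in the window.

Stale packets delivered in different slots belong to different UEs. A UE that receives one in slot $t$ had no arrival in slots $1,\dots,t$. Let $\alpha_t=\min\{1,Nq^t\}$. We ignore the slots with $\alpha_t=1$ and take a union bound over the UEs served in the others. This shows that all slots of a set $A$ are of type 1 with probability at most $\prod_{t\in A}\alpha_t$.

Let $\mathcal G\in\F_0$ be the event that $h_n(1)\le\Gamma-J$ for all $n$. On $\mathcal G$, only packets with $a=1$ are sent in slots $1,\dots,J$. There we may take $\alpha_t=0$ for $t\le J$.

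By successive conditioning, all slots of $A$ are of type 2 with probability at most $q^{J|A|}$. The probability of the intersection of two events is at most the geometric mean of their probabilities. Summing over the ways to split $A$ into the two types, we see that Lemma~\ref{lem:erase} applies, given $\F_0$, with
\[
\beta_t=\sqrt{\alpha_t}+q^{J/2}\one\{t\le\Gamma\}.
\]
The sum of the $\beta_t$ is always $O(\ell)$, and it is $O(1/N)$ on $\mathcal G$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda\le N^{O(1)}\ \text{ always},\qquad \Lambda\le1+O(1/N)\ \text{ on }\mathcal G.
\end{equation}

To bound $Z$, consider in order the slots $t\le\tau$ with $\delta_t=1$ and $1\le X_{t-1}\le J$. Each is of type 3 with conditional probability at most $q$. In each one that is not of type 3, an old UE receives a packet. This happens at most $2J$ times, because a UE is no longer old after two deliveries. So $Z>\Delta$ requires $\Delta$ slots of type 3 among the first $\Delta+2J$ such slots, and
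\begin{equation}\label{eq:Z}
\Pr(Z>\Delta)\le\binom{\Delta+2J}{2J}q^{\Delta}=e^{-\Omega(\ell^3)}.
\end{equation}

\textit{Step 3: A binomial estimate.} Let $f(j)=\Pr(S_\tau=j)$ and $F(j)=\Pr(S_\tau\le j)$. Since $\tau\le\Gamma$, for $N-2\sqrt N\le j\le\tau$ we have
\[
\frac{f(j-1)}{f(j)}=\frac{j\e}{(\tau-j+1)p}\ge\frac{N\e-O(\sqrt N)}{N\e+O(\ell\sqrt N)}=1-O(\ell/\sqrt N).
\]
Let $i\ge N-\sqrt N$. Summing the $\lfloor\sqrt N/\ell\rfloor$ terms just below $i+1$ gives $F(i)\ge\Omega(\sqrt N/\ell)f(i+1)$, which is trivial if $i\ge\tau$. Hence
\begin{equation}\label{eq:ratio}
F(i+1)\le\big(1+O(\ell/\sqrt N)\big)F(i)\qquad\text{for } i\ge N-\sqrt N.
\end{equation}
A median of $S_\tau$ is at most $\lceil p\Gamma\rceil=N+O(\ell\sqrt N)$. Iterating \eqref{eq:ratio} up to this value yields
\begin{equation}\label{eq:Flow}
F(N-J)\ge e^{-O(\ell^2)}.
\end{equation}

\textit{Step 4: The mean of $Y^+$.} Define $\Phi(j)=\E\big(j-(S_K-S_\tau)\big)^+$. This function is non-decreasing, vanishes for $j\le0$, and satisfies $b_K=\E\Phi(N-S_\tau)$. Let
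\[
\zeta=N-S_\tau+\Delta\,\one\{N-S_\tau\le J\}.
\]
On $\{Z\le\Delta\}$, \eqref{eq:Zpos} gives $Y\le N-\tilde S_K+\Delta\one\{N-\tilde S_\tau\le J\}$. The right side is a function of $\tilde\delta$, so Lemma~\ref{lem:erase} gives
\[
\E[Y^+;Z\le\Delta]\le\E\Lambda\cdot\E\Phi(\zeta).
\]
For $j>J+\Delta$, we have $\Pr(\zeta\ge j)=F(N-j)$. For $1\le j\le J+\Delta$, \eqref{eq:ratio} gives
\[
\Pr(\zeta\ge j)\le F(N-j+\Delta)\le\big(1+O(\ell^4/\sqrt N)\big)F(N-j).
\]
Multiplying by $\Phi(j)-\Phi(j-1)$ and summing over $j\ge1$, we obtain $\E\Phi(\zeta)\le(1+O(\ell^4/\sqrt N))b_K$.

The event $\{Z>\Delta\}$ is determined by the history through slot $\tau$, and the only wasted slots after $\tau$ are of type 1. Given this history, the union bound of Step 2 lets us apply Lemma~\ref{lem:erase} to slots $\tau+1,\dots,K$ with $\beta_t=\min\{1,Nq^{t-\tau}\}$. By \eqref{eq:Zpos},
\[
\E[Y^+;Z>\Delta]\le\Pr(Z>\Delta)\,N^{O(1)}\,\Phi(J)\le e^{-\Omega(\ell^3)}b_K.
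\]
The last step uses \eqref{eq:Z}, \eqref{eq:Flow}, and $b_K\ge F(N-J)\Phi(J)$. Since $\Lambda\ge1$, we conclude that
\begin{equation}\label{eq:Y}
\E Y^+\le\big(1+O(\ell^4/\sqrt N)\big)\,\E\Lambda\cdot b_K.
\end{equation}

\textit{Step 5: The state before the window.} Let $K_0=\Gamma-J-1$. The event $\mathcal G$ fails only if $\hat h_n(0)>K_0$ for some $n$. This is impossible if fewer than $K_0$ slots precede the window. Otherwise we apply \eqref{eq:path}, \eqref{eq:Y}, and the first bound in \eqref{eq:Lambda} to the preceding window of length $K_0$. Since $pK_0-N=\Omega(\ell\sqrt N)$, Hoeffding's inequality gives
\[
\Pr(\mathcal G^c)\le N^{O(1)}b_{K_0}\le N^{O(1)}\Pr(S_{K_0}<N)=e^{-\Omega(\ell^2)}.
\]
By \eqref{eq:Lambda}, it follows that $\E\Lambda=1+O(1/N)$. Now \eqref{eq:max}, \eqref{eq:Y}, and $b_K\le\E Q_K$ give $\E X_K\le(1+O(\ell^4/\sqrt N))\E Q_K$ in every window. The theorem follows from \eqref{eq:reduce} and Theorem~\ref{thm:lower}.

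\section{Proof for Theorem \ref{thm:AG}}\label{app:B}

We first describe the channel in the windows that contribute to $b_K$. The following lemma is a weighted form of the Gibbs conditioning principle \cite{DZ}.

\begin{Lemma}\label{lem:tilt}
Let $N,K\to\infty$ with $N/K\to y\in[0,\infty]$, and let $x=\min\{y,p\}$. Let $\hat P$ be the law of $\delta$ reweighted by $(N-S_K)^+/b_K$. For fixed $r$, the law of $(\delta_1,\dots,\delta_r)$ under $\hat P$ converges to that of i.i.d.\ Bernoulli$(x)$ variables. If $y\le p$, then $b_K=e^{-K(\KL(y)+o(1))}$.
\end{Lemma}
\begin{IEEEproof}
If $y>p$, then $b_K\ge N-pK=\Omega(N)$. The weight is bounded, so $S_K/K\to p$ in probability under $\hat P$.

Let $y\le p$. We have $\Pr(S_K<N)\le b_K\le N\Pr(S_K<N)$, so Stirling's formula gives the stated exponent. For $0<\eta\le y$, Chernoff's bound gives $\Pr(S_K\le(y-\eta)K)\le e^{-K\,\KL(y-\eta)}$, which is exponentially smaller than $b_K$. Also $S_K<N$ under $\hat P$. Hence $S_K/K\to y$ in probability under $\hat P$.

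Given $S_K$, the positions of the ones are uniformly distributed under $\hat P$. The claim follows.
\end{IEEEproof}

\begin{Lemma}\label{lem:Q}
If $N\to\infty$ and $N/K\to x\in(x^*,p)$, then $\E Q_K\sim b_K$.
\end{Lemma}
\begin{IEEEproof}
The difference $Q_K-(N-S_K)^+$ lies in $[0,N]$. It is positive only if some $s\in[1,K]$ satisfies both $M_s>N-s$ and $M_s>S_K-S_s$. Choose $\eta\in(0,\lbd/2]$ with $\eta\ln(1/\e)\le\lbd^2/4$.

For $s\le\eta N$, Hoeffding's inequality bounds the probability of these two conditions by
\[
\Pr\big(M_1>(1-\eta)N\big)\Pr(S_K-S_s<N)\le e^{-\lbd^2N/2}\e^{-s}\Pr(S_K<N)\le e^{-\lbd^2N/4}b_K.
\]
For $s>\eta N$, we use $\Pr(M_s=j)\le(Nq^s)^j$ and $\Pr(S_K-S_s<j)\le(K/\e)^{j-1}\e^{K-s}$. For large $N$, the probability is at most
\[
Nq^s\e^{K-s}\sum_{j\ge1}(NKq^s/\e)^{j-1}\le2N\max\{q,\e\}^K.
\]
Since $x>x^*$, $\KL(x)$ is smaller than both $\ln(1/q)$ and $\KL(0)=\ln(1/\e)$. By Lemma~\ref{lem:tilt}, both bounds are exponentially smaller than $b_K$. Summing over the $K=O(N)$ values of $s$ completes the proof.
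\end{IEEEproof}

Let $K=H-1$ and $N/H\to x\in(x^*,p)$. Theorem~\ref{thm:FO} and Lemma~\ref{lem:Q} give
\begin{equation}\label{eq:optb}
\Xi^*(v_H)\sim b_K/N.
\end{equation}
The ratio $\Pr(S_K=i-1)/\Pr(S_K=i)$ increases with $i$ and tends to $1/\rho$ when $N-i$ is fixed. By dominated convergence, $b_K/\Pr(S_K=N)\to\sum_{j\ge1}j\rho^{-j}=\rho/(\rho-1)^2$. This proves the first part of \eqref{eq:viol}.

We now consider a window under the AG policy, and let $w$ be the number of stale packets delivered in it. AG schedules an old UE in every slot that is not empty, in the sense of Appendix~\ref{app:A}. If there is an empty slot, considering the last one gives $X_K\le Q_K$. Otherwise $X_K=N-S_K+w$. Both quantities are always lower bounds on $X_K$, so
\begin{equation}\label{eq:AGpath}
X_K=\max\{Q_K,\;N-S_K+w\}.
\end{equation}

Call a UE \textit{untouched} if its buffer was non-empty at the end of slot $0$ and it has had no delivery since. Only untouched UEs can have stale packets. The arrivals of an untouched UE change neither its AoI nor the fact that its buffer is non-empty, so they do not affect the decisions of AG. Given $\F_0$ and $\delta$, we can therefore run AG while revealing the arrival sequence of each UE only when that UE is not, or ceases to be, untouched.

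If an untouched UE receives a packet in slot $t$, let $\xi_t$ indicate that it had no arrival in slots $1,\dots,t$. In any other slot, let $\xi_t$ be a new independent Bernoulli$(q^t)$ variable. In both cases, $\xi_t$ is Bernoulli$(q^t)$ given everything revealed earlier. Thus the $\xi_t$ are independent of each other and of $(\F_0,\delta)$, and $w\le\sum_{t\le K}\delta_t\xi_t$.

Let $Y_r=N-S_K+\sum_{t\le r}\delta_t\xi_t$. The variables $\delta_t(1-\xi_t)$ are independent and Bernoulli$(p(1-q^t))$. A change of measure gives
\begin{equation}\label{eq:LR}
\E Y_r^+=\E\big[(N-S_K)^+L_r\big],\qquad L_r=\prod_{t\le r}(1-q^t)^{\delta_t}\Big(1+\frac p\e q^t\Big)^{1-\delta_t}.
\end{equation}
By \eqref{eq:max} and \eqref{eq:AGpath},
\begin{equation}\label{eq:AGup}
\frac{\E X_K}{\E Q_K}\le1+\frac{b_K}{\E Q_K}\Big(\frac{\E Y_K^+}{b_K}-1\Big).
\end{equation}
Since $L_K\le\Pi(0)$ and $b_K\le\E Q_K$, the right side is at most $\Pi(0)$. With \eqref{eq:reduce}, this proves the bound for every $N$.

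In the setting of Lemma~\ref{lem:tilt}, for fixed $r$,
\begin{equation}\label{eq:finite}
\frac{\E Y_r^+}{b_K}\to\prod_{t\le r}\Big(x(1-q^t)+(1-x)\Big(1+\frac p\e q^t\Big)\Big)=\prod_{t\le r}\Big(1+\frac{p-x}\e q^t\Big).
\end{equation}
We also have $L_K\le L_r\prod_{t>r}(1+pq^t/\e)$. Letting $r\to\infty$ gives $\limsup\E Y_K^+/b_K\le\Pi(x)$. Hence the right side of \eqref{eq:AGup} has upper limit at most $\Pi(x)$.

We next show that the right side of \eqref{eq:AGup} is at most $R+o(1)$ uniformly in $K$. It suffices to consider sequences along which either $K$ is constant, or $K\to\infty$ and $N/K\to y\in[0,\infty]$.
\begin{itemize}
\item If $K$ is constant, then $N-K\le b_K\le\E Y_K^+\le N$, and the limit is $1$.
\item If $y\ge x^*$, the upper limit is at most $\Pi(\min\{y,p\})\le R$.
\item If $y<x^*$, then $\KL(y)>\ln(1/q)$, so $b_K=o(q^K)$. Since $\E Q_K\ge\E M_K=Nq^K$, the limit is $1$.
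\end{itemize}
By \eqref{eq:reduce}, the upper limit in \eqref{eq:R} is at most $R$.

For the lower bound, let $j=\lfloor N/2\rfloor$, and consider a window preceded by at least $N$ slots. Let $\mathcal A\in\F_0$ be the event that every UE had an arrival in slots $-j+1,\dots,0$. Then $\Pr(\mathcal A)\ge1-Nq^j$. On $\mathcal A$, every UE with $V_n(t)\le-j$ is untouched.

At most one packet is delivered per slot, so at least $N-j$ UEs have $V_n(1)\le-j$. On $\mathcal A$, AG therefore schedules an untouched UE in each of the first $r\le j$ slots, and $X_K\ge Y_r^+$. By independence,
\[
\E X_K\ge(1-Nq^j)\,\E Y_r^+.
\]
We apply \eqref{eq:finite} and \eqref{eq:optb}, and let $r\to\infty$. Together with the upper limit $\Pi(x)$ above, this proves the second part of \eqref{eq:viol}. Letting $x$ decrease to $x^*$ completes the proof of \eqref{eq:R}.

\section{Proof for Theorem \ref{thm:W}}\label{app:C}

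Let $v=v_H$ and $K=H-1$. If the cost is charged on $h_n(t)$ instead, the same proof applies with $K=H-2$. Fix an integer $k\ge1$ and define
\[
A=\lceil c_0\ln(k+1)\rceil,\qquad m=k+2A,\qquad g=1+\Big\lceil\frac{\ln((m+1)/\lbd)}{\lbd p}\Big\rceil.
\]
We choose $c_0$ so large that, for every $k\ge1$,
\begin{equation}\label{eq:const}
g\le A,\qquad \frac{(m+1)(2A+1)q^A}{\lbd p}\le\frac14.
\end{equation}
For $\e\le1/2$, the constant $c_0$ can be chosen to depend only on $\lbd$. We will prove that
\begin{equation}\label{eq:Wgoal}
r_{\rm W}(x)\ge1+\frac\e2(\lbd x)^m\,q^{2Ak+k(k+1)/2}\,(\rho^k-1).
\end{equation}
Below, $N$ is large compared with all these constants. We ignore the first $H$ slots, which do not affect time averages.

\textit{Step 1: Two properties of the index.} The definitions give
\[
\omega(D)=\psi(D+1)+\e\,\omega(D+1)=\theta(D+1)+q\,\omega(D+1).
\]
It follows that $\e\theta(D+1)+p\omega(D)=\varphi(D+1)$ and $\lbd\omega(D)\le\varphi(D+1)\le\omega(D)$.

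The function $\omega$ is positive and non-decreasing, so $\psi(D+2)\le p\,\omega(D+1)$. For $D\le H-2$, we also have $\psi(D+1)=q\psi(D+2)$. Hence
\begin{equation}\label{eq:growth}
\omega(D)\le(qp+\e)\,\omega(D+1)=(1-\lbd p)\,\omega(D+1)\qquad\text{for } D\le H-2.
\end{equation}
Moreover, $I_1(D)=\lbd p^2D\omega(D)$ is strictly increasing on the integers $1\le D\le H-1$.

Consider a state with AoI $h\le H$. Equation \eqref{eq:D1} becomes
\[
\varphi(D+1)+\lbd p(a-1)\omega(D)=\varphi(h).
\]
Thus $\bar D\le h-1$. The left side is at most $a\omega(D)$, and the right side is at least $\lbd\omega(h-1)$. By \eqref{eq:growth}, $(1-\lbd p)^{h-1-\bar D}\ge\lbd/a$. Therefore $D_1\le h-1$ always, and $D_1\ge h-1-g$ when $a\le m+1$.

The third case of \eqref{eq:WI} is at most $p\omega(h-1)$. Let $h'$ be an integer with $1+1/(\lbd p)<h'\le H$. In all three cases, a UE with AoI $h\le h'$ has index at most $I_1(h'-1)$, with strict inequality if $h<h'$. On the other hand, a UE with $N/2\le h\le H$ and $a\le m+1$ falls under the first or second case, so its index is at least $I_1(h-1-g)$.

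We rank the UEs by decreasing AoI, breaking ties by UE number, so rank $1$ has the largest AoI. At most $i$ UEs have AoI at most $i+1$. Hence every UE of rank at most $N/2$ has AoI at least $N/2$. Call a slot \textit{regular} if all AoIs in it are at most $H$. The bounds above give two properties of a UE with rank at most $N/2$ in a regular slot:
\begin{itemize}
\item[(P1)] If it has $a=1$, then no UE of larger rank is scheduled.
\item[(P2)] If it has $a\le m+1$ and AoI $h$, then the scheduled UE has AoI at least $h-g$.
\end{itemize}
We use nothing else about the policy.

\textit{Step 2: A gap in the ranking is frequent.} By the \textit{frequency} of a sequence of events, we mean the upper limit of the time average of their probabilities. By \eqref{eq:optb} and Lemma~\ref{lem:tilt}, $\Xi^*(v_H)$ is exponentially small in $N$. In proving \eqref{eq:Wgoal}, we may therefore assume that $\Xi_{\rm W}(v_H)\le N^{-2}$. Irregular slots then have frequency at most $1/N$. Slots in which some AoI exceeds $H-m$ have frequency at most $\e^{-m}/N$, since $m$ consecutive errors lead from such a slot to an irregular one.

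Call a delivery \textit{late} if the packet has $a>A$. By (P1), a late delivery in a regular slot $t$ requires one of two events:
\begin{itemize}
\item None of the UEs of rank at most $A$ has an arrival in slot $t$. This has probability $q^A$.
\item One of these UEs has no arrival in slots $t-A+1,\dots,t$. A rank decreases by at most one per slot, so this UE had rank at most $2A$ in slot $t-A+1$. This has probability at most $2Aq^A$.
\end{itemize}
Hence late deliveries have frequency at most $(2A+1)q^A+1/N$.

Call a UE \textit{marked} if its last delivery was late. In each regular slot, with conditional probability $\lbd p$, the UE of rank $1$ has an arrival and the channel succeeds. By (P1), this UE then moves to rank $N$, and every other rank decreases by one. The rank of a UE never increases between its own deliveries. So the expected number of regular slots that a UE spends at rank at most $m+1$, from a late delivery until its next delivery, is at most $(m+1)/(\lbd p)$. By \eqref{eq:const}, regular slots with a marked UE among the first $m+1$ ranks have frequency at most $1/4+o(1)$.

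Call a slot \textit{good} if all AoIs are at most $H-m$ and no UE in the first $m+1$ ranks is marked. This is determined before the arrivals of the slot. For large $N$, slots that are not good have frequency at most $1/2$.

Let $h_{(i)}$ denote the AoI at rank $i$ in a good slot. The $2A+2$ UEs of ranks $k,\dots,m+1$ had their last deliveries in distinct slots, each at most $A-1$ slots after the stamp of the packet. These slots lie in a range of $h_{(k)}-h_{(m+1)}+A$ consecutive slots. Hence
\begin{equation}\label{eq:gap}
h_{(k)}-h_{(m+1)}\ge A+2>g.
\end{equation}

\textit{Step 3: Forcing $k$ stale deliveries.} We number a good slot as $0$ and consider the window that follows it. Call the first $m$ UEs in the ranking of slot $0$ \textit{candidates}, and the first $k$ \textit{targets}. Let $\mathcal E$ be the event that:
\begin{itemize}
\item every candidate has an arrival in slot $0$, and $\delta_0=0$;
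\item in each slot $t=1,\dots,m$, we have $\delta_t=1$, and no target that is still unserved in the window has an arrival.
\end{itemize}
Slots $1,\dots,m$ are regular. Suppose that these conditions hold through slot $t$, and that some target is unserved at the start of slot $t$. This target has $a=t+1\le m+1$. By (P2) and \eqref{eq:gap}, the scheduled UE has AoI above $h_{(m+1)}+t$, so it is a candidate. It has not yet been served in the window, because a served candidate has AoI at most $m+1$.

Thus at most $\min\{k,m-t+1\}$ targets are unserved at the start of slot $t$. On $\mathcal E$, all $k$ targets receive stale packets by slot $m$. Since $\sum_{t=1}^m\min\{k,m-t+1\}=2Ak+k(k+1)/2$, successive conditioning gives
\[
\Pr(\mathcal E\mid\text{slot $0$ is good})\ge\pi_0\triangleq\e(\lbd p)^mq^{2Ak+k(k+1)/2}.
\]

We always have $X_K\ge(N-S_K)^+$. If slot $0$ is good and $\mathcal E$ occurs, then $S_m=m$ and $X_K\ge(N-S_K+k)^+$. Let $B_j=\E\big(N-j-(S_K-S_m)\big)^+$. The channel after slot $m$ is independent of these events, so
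\[
\E X_K\ge b_K+\Pr(\text{slot $0$ is good})\,\pi_0\,(B_{m-k}-B_m).
\]
The quantity $p^j\e^{m-j}B_j/b_K$ is the $\hat P$-probability of a given string $(\delta_1,\dots,\delta_m)$ with $j$ ones. Lemma~\ref{lem:tilt} therefore gives $p^mB_j/b_K\to x^m\rho^{m-j}$. Averaging over the windows and using \eqref{eq:optb} proves \eqref{eq:Wgoal}. Since $\rho>1$, we obtain $r_{\rm W}(x)>1$.

\textit{Step 4: Small error probability.} Fix $\lbd$, let $u=\ln(1/\e)\to\infty$, and take $x=x_\e=1-u^{-2}$. For small $\e$, we have $x<p$ and $\KL(x)\le1/u<\ln(1/q)$, so $x\in(x^*,p)$. Also $\ln\rho=u-O(\ln u)$. We take $k=\lfloor u/\ln(1/q)\rfloor$, so that $A=O(\ln u)$. Then \eqref{eq:Wgoal} gives
\[
\ln r_{\rm W}(x_\e)\ge ku-\frac{k^2}2\ln\frac1q-O(u\ln u)=\frac{u^2}{2\ln(1/q)}-O(u\ln u).
\]
Finally, splitting the sum where $zq^t$ falls below $1$ shows that, as $z\to\infty$,
\[
\sum_{t\ge1}\ln(1+zq^t)=\frac{\ln^2z}{2\ln(1/q)}+O(\ln z).
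\]
We have $\Pi(x_\e)\le R\le\Pi(0)$, and both products have $\ln z\sim u$. This proves \eqref{eq:super}.

\begin{thebibliography}{99}

\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \textit{J. Appl. Probab.}, vol. 25A, pp. 287--298, 1988.

\bibitem{Kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.

\bibitem{JSun} J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Closed-form Whittle's index-enabled random access for timely status update,'' arXiv:1910.13871, 2019.

\bibitem{Tripathi} V. Tripathi and E. Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.

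\bibitem{Nino} J. Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' arXiv:2601.13130, 2026.

\bibitem{Tang} Z. Tang, Z. Sun, N. Yang, and X. Zhou, ``Whittle index based scheduling policy for minimizing the cost of age of information,'' arXiv:2109.05869, 2021.

\bibitem{SUK} Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.

\bibitem{SK} Y. Sun and S. Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.

\bibitem{Jiang} Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, ``Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks,'' arXiv:1801.03975, 2018.

\bibitem{Maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.

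\bibitem{Kriouile} S. Kriouile, M. Assaad, and A. Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.

\bibitem{Srivastava} A. Srivastava, A. Sinha, and K. Jagannathan, ``On minimizing the maximum age-of-information for wireless erasure channels,'' arXiv:1904.00647, 2019.

\bibitem{Lin} G.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, ``Outage analysis of age-of-information for multi-source systems,'' arXiv:2206.04303, 2022.

\bibitem{Hsu} Y.-P. Hsu, E. Modiano, and L. Duan, ``Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: The no-buffer case,'' arXiv:1712.07419, 2017.

\bibitem{DZ} A. Dembo and O. Zeitouni, \textit{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\end{thebibliography}

\end{document}
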